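# Diffusion Maps in Relative Error: The Whole Spectrum and Arbitrarily High Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion maps are used to extract time scales and reaction coordinates from samples of a density $p=e^{-U}$ on $\mathbb R^n$. Nadler, Lafon, Coifman and Kevrekidis identified their limit, for the normalization with parameter $\alpha$, as the backward Fokker-Planck operator with potential $2(1-\alpha)U$. The eigenvalues of interest are often exponentially small, while the known error bounds deteriorate as the barriers of $U$ grow. In this paper we prove convergence in relative error, uniformly in the barriers, for every $0\le\alpha<1$. If $\|\nabla^2U\|\le L$, then every rate of the continuum diffusion map with bandwidth $\varepsilon$ is within a factor $e^{CnL\varepsilon}$ of the corresponding Fokker-Planck eigenvalue. The constant depends only on $\alpha$, and the exponent has the optimal order. For $N$ samples from $e^{-\beta V}$, we show that the unmodified algorithm recovers the slow eigenvalues and eigenvectors uniformly in the temperature $1/\beta$, provided that $\beta^{-1}\log N$ is a regular value of $V$ above the highest pass between its wells. Below that height no estimator can recover the slow eigenvalues.

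## 1. Introduction

Many data sets in chemistry, physics and statistics are samples from a density $p=e^{-U}$ with several wells. One wants to learn from them which transitions are slow, how slow they are, and which coordinates describe them. This information is carried by the eigenvalues and eigenfunctions of a Fokker-Planck operator. The eigenvalues range over many orders of magnitude, since the rate of a transition is exponentially small in the height of its barrier. An approximation to such a rate is informative only if its *relative* error is small.

Nadler, Lafon, Coifman and Kevrekidis [1], building on [2], approached this problem through a family of random walks on the data, indexed by a parameter $\alpha$. Their main result is that, as the number of samples grows and then the bandwidth $\varepsilon$ shrinks, the eigenvectors of the walk tend to the eigenfunctions of $\Delta-2(1-\alpha)\nabla U\cdot\nabla$. The choice $\alpha=0$ is the one used in spectral clustering, and $\alpha=1/2$ gives the Langevin dynamics in the potential $U$. Their derivation expands the walk on a fixed smooth function and gives no bound on the spectral error.

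Such bounds are now well developed on compact manifolds with densities bounded below [3, 4]. They include an $O(\varepsilon)$ bias for each fixed eigenvalue on the torus [5], minimax rates [6] and first order expansions [7]. The constants depend on the eigenvalue and on the extreme values of the density. Divol [8] bounds the relative sampling error at a given bandwidth for doubling measures that satisfy a Poincaré inequality. These measures have bounded support, and the bound grows with the Poincaré constant and with the inverse of the smallest mass of a ball.

Less is known on $\mathbb R^n$, which is the setting of [1]. Ding and Hu [9] treat finitely many eigenvalues for Gaussian samples, after discarding a random number of spurious ones. For the continuum ball walk, Guillarmou and Michel [10] bound the additive error in a bounded part of the spectrum. The results closest to ours are those of Bony, Hérau and Michel [11] and of Normand [12]. They find the asymptotics of the exponentially small eigenvalues of a ball walk whose radius equals the temperature. No sampling is involved in these last three works.

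In this paper we first bound the relative error of the continuum diffusion map over its entire spectrum. The only hypothesis is a bound on the Hessian of $U$. The estimate does not depend on the index of the eigenvalue, on the size of $\nabla U$, or on the number and depth of the wells. We then prove the corresponding result for finite samples, uniformly in the temperature. In particular, the matrix computed from the data obeys the Eyring-Kramers law with the correct prefactor. Examples show that both our error bound and the exponential order of our sample size are optimal.

Several ingredients come from earlier work. Wormell and Reich [5] represented one step of the walk by a drift-diffusion equation. Our monotonicity formula for this equation is a logarithmic convexity argument in the tradition of [13], and is close to one used by Klartag and Putterman [14] for log-concave measures. Lipschitz transport along the heat flow is due to Kim and Milman [15], and the comparison of spectra under Lipschitz maps appears in [16]. For finite samples we use cell averages as in [17, 3] and canonical paths as in [18].

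## 2. Problem Setup

Let $p=e^{-U}$ be a probability density on $\mathbb R^n$, with $U\in C^2$ and
$$\|\nabla^2U(x)\|\le L\qquad\text{for all }x, \tag{1}$$
in the operator norm. Fix $0\le\alpha<1$ and put $s=1-\alpha$ and $\rho=p^{2s}$.

For a positive continuous weight $q$, let $H_q$ be the operator on $L^2(q)$ with quadratic form $\int|\nabla f|^2q$, and let
$$R_q(f)=\frac{\int|\nabla f|^2q}{\int f^2q},\qquad \lambda_k(q)=\inf_{\dim \mathcal S=k+1}\ \sup_{0\ne f\in \mathcal S}R_q(f),\qquad k\ge0 .$$
The subspaces may be taken in $H^1(q)$ or in its dense subspace $C_c^\infty$. The limit operator of [1] is $-H_\rho=\Delta-2s\nabla U\cdot\nabla$, and we write $\lambda_k=\lambda_k(\rho)$. These are the eigenvalues of $H_\rho$ when its spectrum is discrete. Multiplication by $\sqrt\rho$ turns $H_\rho$ into the Schrödinger operator
$$\mathcal H=-\Delta+s^2|\nabla U|^2-s\Delta U\qquad\text{on }L^2(dx).$$
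We denote its normalized eigenfunctions by $\Psi_k$. When $\lambda_k<\lambda_{k+1}$, we write $\Pi_k$ for the projection onto $\Psi_0,\dots,\Psi_k$. Gaps are measured on a relative scale, by
$$g_k=1-\lambda_k/\lambda_{k+1}.$$

To describe high barriers we also consider the family $p\propto e^{-\beta V}$, $\beta\ge1$. Here $V\in C^2$ is fixed and satisfies
$$\min V=0,\qquad \sup\|\nabla^2V\|<\infty,\qquad V(x)\ge c|x|^2\ \text{ and }\ |\nabla V(x)|\ge c|x|\ \text{ for large }|x|. \tag{2}$$
The height of the highest pass needed to connect the wells is
$$V_*=\inf\{a>0:\ \{V<b\}\text{ is connected for all }b\ge a\}.$$

Suppose that $V$ is in addition a smooth Morse function with $k_0+1$ local minima. Whenever two components of $\{V<b\}$ merge as $b$ increases, record the difference between the merging level and the higher of their two minimum values. Let $E_1\ge\dots\ge E_{k_0}$ be these depths. The Eyring-Kramers law [19, 20], in the general form proved in [21], states that as $\beta\to\infty$,
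$$\lambda_k=(A_k+o(1))\,\beta e^{-2s\beta E_k}\quad(1\le k\le k_0),\qquad \lambda_{k_0+1}\ge c\beta, \tag{3}$$
where the $A_k>0$ are computed from the Hessians at the minima and saddles.

## 3. Diffusion Maps

### 3.1 Finite Data

Let $G_t(x)=(2\pi t)^{-n/2}e^{-|x|^2/2t}$. We use the same symbol for convolution with this kernel. Given independent samples $X_1,\dots,X_N$ from $p$, the construction of [1] is
$$\hat p_i=\frac1N\sum_jG_\varepsilon(X_i-X_j),\qquad \hat J_{ij}=\frac{G_\varepsilon(X_i-X_j)}{N^2\,\hat p_i^{\,\alpha}\hat p_j^{\,\alpha}},\qquad \hat m_i=\sum_j\hat J_{ij},\qquad \hat T_{ij}=\frac{\hat J_{ij}}{\hat m_i}.$$
Almost surely, the Markov matrix $\hat T$ has eigenvalues $1=\hat\mu_0>\hat\mu_1\ge\dots\ge\hat\mu_{N-1}>0$. With this kernel one step corresponds to time $\varepsilon/2$, so the estimated rates are
$$\hat\lambda_k=-\frac2\varepsilon\log\hat\mu_k .$$
We write $\hat\Psi_k\in\mathbb R^N$ for the unit eigenvectors of the symmetric matrix $\hat J_{ij}/\sqrt{\hat m_i\hat m_j}$.

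### 3.2 The Continuum Operator

The infinite sample version of $\hat T$ is the backward operator
$$Tf=\frac{G_\varepsilon(wf)}{G_\varepsilon w},\qquad w=\frac{p}{(G_\varepsilon p)^\alpha}.$$
It is a positive self-adjoint contraction on $L^2(m)$, where $m=w\,G_\varepsilon w$. Multiplication by $\sqrt m$ turns it into
$$K=\sqrt\nu\,G_\varepsilon\sqrt\nu\quad\text{on }L^2(dx),\qquad \nu=w/G_\varepsilon w .$$
Let $\mu_0\ge\mu_1\ge\dots$ be its max-min values, and put $\lambda_k^\varepsilon=-\frac2\varepsilon\log\mu_k$. When $\mu_k>\mu_{k+1}$, let $\Pi_k^\varepsilon$ be the projection onto the first $k+1$ eigenfunctions of $K$. The following result is proved in Appendix A.

**Theorem 1.** *There are $c,C>0$, depending only on $\alpha$, such that the following holds whenever $U$ satisfies (1) and $L\varepsilon\le c$.*

*(a) For every $k\ge0$,*
$$e^{-CnL\varepsilon}\,\lambda_k\ \le\ \lambda_k^\varepsilon\ \le\ e^{CnL\varepsilon}\,\lambda_k. \tag{4}$$

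*(b) If $\lambda_k<\lambda_{k+1}$ and $C\varepsilon(nL+\lambda_k)<g_k$, then $\mu_k>\mu_{k+1}$ and*
$$\|\Pi_k^\varepsilon-\Pi_k\|\le C\,\frac{\varepsilon(nL+\lambda_k)}{g_k}. \tag{5}$$

Estimate (4) covers both ends of the spectrum. It holds for arbitrarily small eigenvalues, and also for $\lambda_k\gg1/\varepsilon$, where the expansion of $T$ in powers of $\varepsilon$ gives no information. Discreteness of the spectrum is not assumed. In fact, (4) shows that $T$ is compact exactly when $H_\rho$ has discrete spectrum.

The bandwidth has to resolve the curvature of $U$, but not its slope. For $p\propto e^{-\beta V}$ it suffices that $\beta\varepsilon\to0$. This allows steps much longer than the temperature, whereas the scaling of [11, 12] corresponds to $\varepsilon\asymp\beta^{-2}$.

Finally, (5) involves only the relative gap. Two reaction coordinates whose rates differ by a factor of two are therefore separated correctly, however small the rates are.

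## 4. Diffusion Maps at Low Temperature

We now return to finite data. To compare functions with vectors we use the sampling map
$$(S\Psi)_i=\Psi(X_i)/\sqrt{Np(X_i)},$$
which satisfies $\mathbb E|S\Psi|^2=\|\Psi\|^2_{L^2(dx)}$. For $\alpha=1/2$, the vector $\sqrt N S\Psi_k$ lists the values of the $k$th backward Fokker-Planck eigenfunction at the data.

**Theorem 2.** *Let $V$ satisfy (2), and let $\Gamma$ be a closed subset of $\mathbb R$ that lies in $(V_*,\infty)$ and contains no critical value of $V$. There are $c,C>0$, depending only on $n,V,\Gamma,\alpha$, with the following property. Let $p\propto e^{-\beta V}$, $\beta\ge1$, $N\ge C$, and suppose that*
$$\gamma:=\frac{\log N}{\beta}\in\Gamma,\qquad C\,\frac{\log\log N}{\log N}\le\beta\varepsilon\le c. \tag{6}$$
*Call an index $k\ge1$ admissible if either*

*(i) $\gamma$ exceeds all critical values of $V$, and $\lambda_k\le c\beta\log N$; or*

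*(ii) $V$ is a smooth Morse function with $k_0+1$ local minima, and $k\le k_0$.*

*Then, with probability at least $1-N^{-c\beta\varepsilon}$,*
$$\left|\frac{\hat\lambda_k}{\lambda_k}-1\right|\le C\beta\varepsilon\qquad\text{for all admissible }k. \tag{7}$$
*Moreover, if $k$ is admissible and $g=\min(g_{k-1},g_k)>0$, then*
$$\mathbb E\min_\pm\big|\hat\Psi_k\pm S\Psi_k\big|\le C\,\frac{\varepsilon(\beta+\lambda_k)}{g}. \tag{8}$$

The proof is given in Appendix B. No samples are removed and no eigenvalues are discarded. We point out two cases.

- For $\beta=1$ and $N\to\infty$, the theorem proves the convergence asserted in [1], as a joint limit in $N$ and $\varepsilon$, for every potential satisfying (2). The eigenvalue estimate covers a growing number of eigenvalues.

- Let $V$ be Morse, let $\gamma>V_*$ be a regular value, and take $N=\lceil e^{\gamma\beta}\rceil$ and $\varepsilon=C\beta^{-2}\log\beta$ with $C$ large. As $\beta\to\infty$, all the exponentially small rates are recovered with relative error $O(\beta^{-1}\log\beta)$. Thus $\hat\lambda_1,\dots,\hat\lambda_{k_0}$ satisfy (3) in probability, with the same prefactors.

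## 5. Examples

The following examples show in what sense the two theorems are sharp.

### 5.1 A Gaussian density

Let $n=1$, $U=Lx^2/2+\text{const}$ and $t=L\varepsilon$. Then $w\propto e^{-rx^2/2\varepsilon}$ with $r=t(s+t)/(1+t)$. The operator $T$ is a Gaussian autoregression with coefficient $1/(1+r)$, so $\mu_k=(1+r)^{-k}$. For $\alpha=0$ this was computed in [1]. Since $\lambda_k=2sLk$,
$$\frac{\lambda_k^\varepsilon}{\lambda_k}=\frac{\log(1+r)}{st}=1+\Big(\frac\alpha s-\frac s2\Big)t+O(t^2)\qquad\text{for all }k\ge1.$$
Theorem 1 extends this uniformity in $k$ to every potential with bounded Hessian. The formula also shows that the constant in (4) must diverge as $\alpha\to1$. At $\alpha=1$ the estimate is false, since all $\lambda_k$ vanish while $r>0$.

For the next example we record the Gaussian integral
$$\ell(t):=\frac{\int m}{\int\rho}=(1+t)^\alpha\sqrt{\frac{st}{r(1+r/2)}},\qquad \log\ell(t)=-\frac{5s^2-6s+2}{4s}\,t+O(t^2). \tag{9}$$
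The polynomial $5s^2-6s+2$ is positive for all real $s$.

### 5.2 A narrow pass in many dimensions

Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. Let $v(x_1)$ be a smooth even function, quadratic at infinity, whose only critical points are a nondegenerate maximum at $0$ and nondegenerate minima $v(\pm1)=0$. Let $0\le\chi\le1$ be smooth and even, equal to $1$ near $0$ and supported in $[-\frac12,\frac12]$. Put
$$V(x)=v(x_1)+\tfrac12|y|^2+\chi(x_1)\big(1-e^{-|y|^2/2}\big).$$
The critical points of $V$ are two minima, with transverse Hessian $I$, and one saddle, with transverse Hessian $2I$. The Hessian of $V$ is bounded independently of $n$. Take $p\propto e^{-\beta V}$ and $\varepsilon=t/\beta$, so that $L\varepsilon\asymp t$.

**Proposition 1.** *There are $c,C>0$, independent of $n$, such that for $0<t\le c$,*
$$\limsup_{\beta\to\infty}\lambda_1^\varepsilon/\lambda_1\le Ce^{-cnt}.$$

Hence, for every $\alpha\in[0,1)$, the exponent in (4) has the optimal order in both $n$ and $L\varepsilon$.

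*Proof.* Let $f=\max(-1,\min(1,\sqrt\beta x_1))$. By symmetry $f$ is orthogonal to constants in $L^2(m)$, so (A.4) below gives $\lambda_1^\varepsilon\le CR_m(f)$.

Dilate by $\sqrt\beta$ about a critical point. Then $\beta V$, less its critical value, converges locally uniformly to its quadratic part, with uniformly bounded Hessian. By dominated convergence, $m/\rho$ converges to the corresponding ratio for this quadratic potential, which is a product over the coordinates.

Taylor's formula, as in (B.2) below, and Lemma 1 give $m\le C_n\,\rho\exp(Ct\beta|\nabla V|^2)$, with $C$ independent of $n$. We also have
$$|\nabla V|^2\le C\min(V,|x|^2),\qquad V-V(0)\ge\tfrac12|y|^2-Cx_1^2.$$
For small $t$ these bounds justify Laplace's method for both integrals in $R_m(f)$. The numerator localizes at the saddle and the denominator at the minima. Therefore
$$R_m(f)/R_\rho(f)\to a(t)\,\big(\ell(2t)/\ell(t)\big)^{n-1},$$
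where the bounded factor $a(t)$ comes from the $x_1$ direction. By (9) the limit is at most $Ce^{-cnt}$.

Finally, Laplace's method gives $R_\rho(f)\sim A\,2^{-(n-1)/2}\beta e^{-2s\beta v(0)}$ with $A$ independent of $n$. The prefactor in (3) is $A_1=\frac{2s}{\pi}|v''(0)v''(1)|^{1/2}\,2^{-(n-1)/2}$. So $R_\rho(f)/\lambda_1$ has a limit independent of $n$. ∎

### 5.3 Several wells and too few samples

**Proposition 2.** *Let $V$ be a smooth Morse function satisfying (2), with $k_0\ge1$. Let $N\le e^{\gamma\beta}$ for a fixed $\gamma<V_*$. There are potentials $\tilde V$ of the same kind, arbitrarily close to $V$ in $C^2$, such that no estimator recovers $\lambda_1,\dots,\lambda_{k_0}$ within a bounded factor, with probability tending to one as $\beta\to\infty$, for both $V$ and $\tilde V$.*

*Proof.* Choose $\gamma<a<a'<V_*$, with $a$ above all critical values that are less than $V_*$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ below $a$ and to $1$ above $a'$. Put $\tilde V=V+t\varphi(V)$ with $t>0$ small.

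The two potentials have the same critical points and the same family of sublevel sets. All local minima lie below $a$, and at least one merger occurs at level $V_*$. The depths recorded at that level increase by $t$, and the others do not change. By (3), $\tilde\lambda_k/\lambda_k\to0$ for some $k\le k_0$.

The potentials agree on $\{V\le a\}$. Hence the total variation distance between the laws of the two samples is at most $CN\beta^{n/2}e^{-a\beta}$, which tends to zero. An estimator that succeeded for both would distinguish these laws. ∎

## 6. Summary and Discussion

We have shown that the limit identified in [1] holds in relative error, over the whole spectrum and for barriers of any height. The bias is governed by the single quantity $nL\varepsilon$. At low temperature, the number of samples needed to learn all the slow rates is $e^{(V_*+o(1))\beta}$, and the original diffusion map attains this exponent.

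The results have some limitations. They concern independent samples in flat space, and (1) excludes potentials that grow faster than quadratically. At a fixed temperature, (6) yields only the rate $\log\log N/\log N$, so Theorem 2 does not improve the polynomial rates known for a fixed density on a compact manifold. The lower bound on $\varepsilon$ in (6) serves to connect the outermost samples to the bulk of the data, and we have not shown that it is necessary.

## Appendix A. Proof of Theorem 1

In this appendix constants depend only on $\alpha$, the product $L\varepsilon$ is small, and $h=\varepsilon/2$.

### A.1 Changes of variables

The ratio $m/\rho$ is in general not bounded above and below. We show that it becomes so after a change of variables close to the identity.

**Lemma 1.** *Let $q=e^{-W}$ with $\|\nabla^2W\|\le L'$, let $0<tL'\le\frac12$, and put $W_t=-\log G_tq$. Then*
$$\partial_tW_t=\tfrac12\Delta W_t-\tfrac12|\nabla W_t|^2,\qquad \|\nabla^2W_t\|\le2L',\qquad |\nabla W_t-\nabla W|\le L't|\nabla W_t|+L'\sqrt{2nt}.$$

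*Proof.* The first identity is the heat equation. Fix $x$, and let $Y$ have density proportional to $G_t(x-y)q(y)$. Then
$$\nabla W_t(x)=\mathbb E\nabla W(Y)=\frac{x-\mathbb EY}{t},\qquad \nabla^2W_t(x)=\frac It-\frac{\operatorname{Cov}Y}{t^2}.$$
The potential of $Y$ has Hessian between $(t^{-1}-L')I$ and $(t^{-1}+L')I$. The Cramér-Rao and Brascamp-Lieb inequalities therefore give
$$\frac{t}{1+L't}\,I\le\operatorname{Cov}Y\le\frac t{1-L't}\,I. \tag{A.1}$$
This proves the Hessian bound. It also gives $\mathbb E|Y-x|\le t|\nabla W_t|+\sqrt{2nt}$, which proves the last claim. ∎

Put
$$\omega=(s^2|\nabla U|^2+2nL)^{1/2},\qquad \phi_t=\log G_tw,\qquad m_t=G_tw\,G_{\varepsilon-t}w,\qquad v_t=\tfrac12\nabla(\phi_{\varepsilon-t}-\phi_t).$$
The weights $m_t$ form the Schrödinger bridge from $m$ to itself. By Lemma 1, for $0\le t\le\varepsilon$ the functions $\log G_tp$ and $\phi_t$ have Hessians bounded by $6L$ and gradients bounded by $C\omega$.

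Call a map $\Phi:\mathbb R^n\to\mathbb R^n$ *small* if
$$\operatorname{Lip}(\Phi-\mathrm{id})\le CL\varepsilon,\qquad |\Phi(x)-x|\le C\varepsilon\,\omega(x).$$
A small map is a bi-Lipschitz bijection with Jacobian $e^{O(nL\varepsilon)}$. Since $\omega$ is $L$-Lipschitz, inverses and compositions of small maps are small, with a larger $C$. By Gronwall's lemma, the flow over time at most $\varepsilon$ of a field with $\|Db\|\le CL$ and $|b|\le C\omega$ is small.

**Lemma 2.** *The flow $\Xi_t$ of $v_t$, $0\le t\le h$, is small and pushes the measure $m$ forward to $m_t$. There is also a small map $\Phi$ with $m\circ\Phi=e^{O(nL\varepsilon)}\rho$ everywhere.*

*Proof.* The heat equation gives $\partial_tm_t+\operatorname{div}(m_tv_t)=0$, which proves the first statement.

For the second, we first deform $p^s$ into $w$. Let $U_t=-\log G_tp$ and $F_t=U-\alpha U_t$, so that $e^{-F_0}=p^s$ and $e^{-F_\varepsilon}=w$. Since $\nabla F_t=s\nabla U_t+(\nabla U-\nabla U_t)$, Lemma 1 gives
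$$|\nabla U_t|^2\le C(|\nabla F_t|^2+nL).$$
Consequently the field
$$b_t=-\frac\alpha2\,\frac{|\nabla U_t|^2}{|\nabla F_t|^2+nL}\,\nabla F_t$$
satisfies $|b_t|\le C\omega$ and, by the product rule, $\|Db_t\|\le CL$. Along its trajectories,
$$\frac d{dt}F_t(x_t)=-\frac\alpha2\Delta U_t+\frac\alpha2\,\frac{nL\,|\nabla U_t|^2}{|\nabla F_t|^2+nL}=O(nL).$$
Its flow $\Phi_1$ at time $\varepsilon$ thus satisfies $w\circ\Phi_1=e^{O(nL\varepsilon)}p^s$.

Next, along the trajectories of $-\frac12\nabla\phi_t$ we have $\frac d{dt}\phi_t(x_t)=\frac12\Delta\phi_t=O(nL)$. The flow $\Phi_2$ of this field at time $h$ thus satisfies $(G_hw)\circ\Phi_2=e^{O(nL\varepsilon)}w$.

Since $m_h=(G_hw)^2$ and $m=(m_h\circ\Xi_h)\det D\Xi_h$, we can take $\Phi=\Xi_h^{-1}\circ\Phi_2\circ\Phi_1$. ∎

Changing variables in the Rayleigh quotients, we obtain, for all $k$,
$$\lambda_k(m)=e^{O(nL\varepsilon)}\lambda_k,\qquad \lambda_k(m_h)=e^{O(nL\varepsilon)}\lambda_k. \tag{A.2}$$

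### A.2 Eigenvalues

For $0\ne f\in C_c^\infty$ and $0\le t\le h$, put
$$u_t=\frac{G_t(wf)}{G_tw},\qquad M(t)=\int u_t^2\,m_t,\qquad E(t)=\int|\nabla u_t|^2m_t .$$
Then $M(0)=\|f\|_m^2$ and $M(h)=\int(G_h(wf))^2=\langle f,Tf\rangle_m$. Moreover,
$$\partial_tu_t=\mathcal A_tu_t,\qquad \mathcal A_t=\tfrac12\Delta+\nabla\phi_t\cdot\nabla.$$

The integrations by parts below produce no boundary terms. Indeed, for $t>0$ the function $G_t(wf)$ and its derivatives are $O(e^{-|x|^2/2\varepsilon})$, while $|\phi_t|\le\text{const}+CL|x|^2$ and the derivatives of $\phi_t$ grow at most polynomially. Both $M$ and $E$ are continuous at $t=0$ by dominated convergence.

The equation for $m_t$ gives $\frac d{dt}\int F\,m_t=\int(\partial_tF-\mathcal A_tF)\,m_t$. Taking $F=u_t^2$ and $F=|\nabla u_t|^2$, we get
$$M'=-E,\qquad E'=\int\Big(-\|\nabla^2u_t\|_{HS}^2+2\nabla^2\phi_t(\nabla u_t,\nabla u_t)\Big)m_t.$$
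By the Cauchy-Schwarz inequality and Bochner's identity,
$$\frac{E^2}{M}\le\int(H_{m_t}u_t)^2m_t=\int\Big(\|\nabla^2u_t\|_{HS}^2-\nabla^2\log m_t(\nabla u_t,\nabla u_t)\Big)m_t .$$
Hence $E'\le-E^2/M+24LE$. The quotient $Q=E/M=-(\log M)'$ therefore satisfies $Q'\le24LQ$. Comparing its average over $[0,h]$ with its values at the endpoints gives
$$e^{-12L\varepsilon}R_{m_h}(u_h)\le\frac1h\log\frac{\|f\|_m^2}{\langle f,Tf\rangle_m}\le e^{12L\varepsilon}R_m(f). \tag{A.3}$$
The map $f\mapsto u_h$ is linear and injective. Taking the min-max over $(k+1)$-dimensional subspaces of $C_c^\infty$, we find
$$e^{-12L\varepsilon}\lambda_k(m_h)\le\lambda_k^\varepsilon\le e^{12L\varepsilon}\lambda_k(m). \tag{A.4}$$
Together with (A.2), this proves part (a).

### A.3 Eigenspaces

We may now assume that $\delta:=nL\varepsilon\le1$. For $z>0$ and $A\ge0$, write $\mathcal R(A)=z(z+A)^{-1}$. We will prove that, for every $z>0$,
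$$\Big\|\mathcal R\Big(\frac{I-K}h\Big)-\mathcal R(\mathcal H)\Big\|\le C\varepsilon(nL+z). \tag{A.5}$$
We use the following observation twice. Suppose that two closed nonnegative forms satisfy $A'[F]=e^{O(\delta)}A[bF]$, for a function $b=e^{O(\delta)}$. Then $z+A'$ lies between $e^{\pm C\delta}\,b(z+A)b$. Inverting these inequalities gives $\|\mathcal R(A')-\mathcal R(A)\|\le C\delta$.

*Step 1: from $T$ to $H_m$.* Let $\tilde u_t=u_t\circ\Xi_t$ and $a_t[\varphi]=\int|\nabla(\varphi\circ\Xi_t^{-1})|^2m_t$. Since $\mathcal A_t+v_t\cdot\nabla=-\frac12H_{m_t}$, Lemma 2 gives
$$\langle\partial_t\tilde u_t,\varphi\rangle_m=-\tfrac12a_t(\tilde u_t,\varphi),\qquad |a_t[\varphi]-a_0[\varphi]|\le CL\varepsilon\,a_0[\varphi].$$
Let $\bar u_t=e^{-tH_m/2}f$ and $r_t=\tilde u_t-\bar u_t$. Then $r_0=0$ and
$$\frac d{dt}\|r_t\|_m^2=-a_0[r_t]-(a_t-a_0)(\tilde u_t,r_t)\le-\tfrac12a_0[r_t]+C(L\varepsilon)^2a_0[\tilde u_t].$$
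Thus $\int_0^ha_0[r_t]\,dt\le C(L\varepsilon)^2\int_0^ha_0[\tilde u_t]\,dt$. By the triangle inequality,
$$\langle f,(I-T)f\rangle_m=\int_0^ha_t[\tilde u_t]\,dt=e^{O(L\varepsilon)}\int_0^ha_0[\bar u_t]\,dt=e^{O(L\varepsilon)}\langle f,(I-e^{-hH_m})f\rangle_m.$$
This extends to all $f\in L^2(m)$ by density.

For $x\ge0$ we have $x/(1+hx)\le(1-e^{-hx})/h\le x$. So replacing $(I-e^{-hH_m})/h$ by $H_m$ changes $\mathcal R$ by at most $hz$. With $\mathcal H_m=\sqrt m\,H_m\,m^{-1/2}$, the observation now gives
$$\|\mathcal R((I-K)/h)-\mathcal R(\mathcal H_m)\|\le C\delta+hz.$$

*Step 2: from $m$ to $\rho$.* Let $j=\det D\Phi$, and define the unitary operator $\mathcal UF=\sqrt j\,(F\circ\Phi)$. By a change of variables, the form of $\mathcal U\mathcal H_m\mathcal U^{-1}$ at $F$ is $e^{O(\delta)}\mathcal H[bF]$, where
$$b=\big(\rho/(j\cdot m\circ\Phi)\big)^{1/2}=e^{O(\delta)}.$$
Hence $\|\mathcal R(\mathcal H_m)-\mathcal U^{-1}\mathcal R(\mathcal H)\,\mathcal U\|\le C\delta$, and so
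$$\|\mathcal R(\mathcal H_m)-\mathcal R(\mathcal H)\|\le C\delta+2\|(\mathcal U-I)\mathcal R(\mathcal H)\|.$$

*Step 3: removing the change of variables.* Let $F\in C_c^\infty$. Integrating $\nabla F$ along the small maps $(1-\theta)\,\mathrm{id}+\theta\Phi$, $0\le\theta\le1$, gives
$$\|(\mathcal U-I)F\|\le C\delta\|F\|+C\varepsilon\|\omega\nabla F\|.$$
Since $|\nabla\omega|\le L\le\omega^2/2$,
$$\langle(-\Delta+\omega^2)F,\omega^2F\rangle=\|\omega\nabla F\|^2+\|\omega^2F\|^2+2\int\omega F\,\nabla\omega\cdot\nabla F\ \ge\ \tfrac12\|\omega\nabla F\|^2+\tfrac12\|\omega^2F\|^2.$$
It follows that
$$\|\omega\nabla F\|\le\|(-\Delta+\omega^2)F\|\le\|\mathcal HF\|+3nL\|F\|.$$
The potential of $\mathcal H$ is continuous and bounded below, so $C_c^\infty$ is a core. As $\|\mathcal H\mathcal R(\mathcal H)\|\le z$, we obtain $\|(\mathcal U-I)\mathcal R(\mathcal H)\|\le C\varepsilon(nL+z)$. This proves (A.5).

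Finally, take $z=\lambda_k$, or let $z\downarrow0$ if $\lambda_k=0$. The top $k+1$ eigenvalues of $\mathcal R(\mathcal H)$ are then separated from the rest of its spectrum by at least $g_k/4$. Part (b) follows from (A.5) and the Davis-Kahan theorem. ∎

## Appendix B. Proof of Theorem 2

Constants now depend on $n,V,\Gamma,\alpha$. Put
$$\tau=\beta\varepsilon,\qquad \Lambda=\log N,\qquad D=\tau\Lambda .$$
By (6) we may assume that $\tau$ is as small as we wish, and that $\Lambda$ and $D/\log\Lambda$ are as large as we wish. Note that $\beta\le C\Lambda$ and $\tau\ge1/\Lambda$.

We measure lengths in units of $\sqrt\varepsilon$. This does not change $\hat T$, the $\mu_k$, or the left side of (8). The symbols $\varepsilon,\beta,\lambda_k$ keep their original values. The kernel becomes $G=G_1$ and the potential becomes $U(x)=\beta V(\sqrt\varepsilon x)+\log Z$, with $|\log Z|\le C\log\Lambda$.

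### B.1 The edge of the sample

By (2) and compactness, there is $\sigma\in(0,\frac14)$ such that, for all $\gamma\in\Gamma$, we have $(1-3\sigma)\gamma>V_*$ and $|\nabla V|^2\ge c\gamma$ on $\{|V-\gamma|\le3\sigma\gamma\}$. We thus have the following facts.

- The *core* $\{U<(1-\sigma)\Lambda\}$ is connected.
- On the *shell* $\{|U-\Lambda|\le2\sigma\Lambda\}$ we have $|\nabla U|^2\ge cD$.
- Everywhere $\|\nabla^2U\|\le C\tau$, and hence $|\nabla U|^2\le C\tau(U-\min U)$. In particular $|\nabla U|^2\le CD$ on $\{U\le2\Lambda\}$.
- For $t\ge\Lambda/2$, the set $\{U\le t\}$ lies in a ball of radius $C\sqrt{t\Lambda}$.

The last fact gives
$$\int_{\{U>t\}}e^{-rU}\le C\Lambda^ne^{-rt}\qquad(\Lambda/2\le t\le2\Lambda,\ \ s\le r\le2). \tag{B.1}$$

Let $q=e^{-W}$ be either $p$ or $w$, and write $y=x-\nabla W(x)+\xi$. Taylor's formula gives
$$G(x-y)q(y)=\frac{q(x)}{(2\pi)^{n/2}}\exp\Big(\big(\tfrac12+O(\tau)\big)|\nabla W(x)|^2-\big(\tfrac12+O(\tau)\big)|\xi|^2\Big). \tag{B.2}$$
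Integrating in $y$, we obtain $Gq=q\exp\big((\frac12+O(\tau))|\nabla W|^2+O(1)\big)$. For $q=w$, Lemma 1 shows that $\nabla W=s\nabla U+O(\tau)(1+|\nabla U|)$. Consequently,
$$\log w^2,\ \log m=-2sU+O(1+|\nabla U|^2),\qquad \nu\le Ce^{-c|\nabla U|^2}. \tag{B.3}$$

The next lemma says that one step from the edge of the sample lands well inside it.

**Lemma 3.** *Fix a sufficiently small $\kappa>0$. If $\tau$ is small and $D$ is large, then for $q\in\{p,w\}$ and $U(x)\le\Lambda+\kappa D$,*
$$G\big(q\,1_{\{U>\Lambda-\kappa D\}}\big)(x)\le e^{-\kappa D}\,Gq(x).$$
*Moreover, $U(x-\nabla W(x))\le\Lambda-\kappa D$.*

*Proof.* Let $a>0$ be a small constant. If $|\xi|\le a\sqrt D$, then
$$U(y)\le U(x)-s|\nabla U(x)|^2+C(a+\tau)D.$$
For $x$ in the shell, this is at most $\Lambda-\kappa D$ when $a,\kappa,\tau$ are small. For $x$ below the shell, it is at most $(1-2\sigma)\Lambda+CD\le\Lambda-\kappa D$. By (B.2), the region $|\xi|>a\sqrt D$ carries a fraction at most $C\exp(C\tau D-a^2D/4)$ of $Gq(x)$. This is at most $e^{-\kappa D}$ if $\kappa\le a^2/8$. ∎

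Fix such a $\kappa$ and put
$$\zeta=e^{-\kappa D/(100n)}.$$
With $\tau$ small and $D/\log\Lambda$ large, each of the finitely many factors of the form $C\Lambda^Ce^{C\tau D}$ below is at most $\zeta^{-1}$. In particular, $\sqrt\zeta\le\tau$.

### B.2 Cells

Divide $\mathbb R^n$ into cubes of side $\zeta^2$. Let $\Omega$ be the union of the cubes that meet $\{U\le\Lambda-\kappa D/2\}$, and let $\Omega^+$ be the union of those that meet $\{U\le\Lambda+\kappa D/2\}$. Put $B=\mathbb R^n\setminus\Omega$.

The set $\Omega^+$ contains $M\le\zeta^{-3n}$ cubes. On it, the logarithms of $p$, $Gp$, $w$, $Gw$ and $G(x-y)$ have gradients $O(\Lambda)$. They therefore vary by $O(\zeta)$ on each cube or pair of cubes.

On a cube $Q$, let $\Theta$ be the number of samples in $Q$ divided by $N\int_Qp$. With probability at least $1-3\zeta$,
$$\Theta=0\ \text{ outside }\Omega^+,\qquad \Theta\le\zeta^{-4n}\ \text{ everywhere},\qquad |\Theta-1|\le\zeta\ \text{ on }\Omega. \tag{B.4}$$
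The first statement follows from (B.1). The second follows from Markov's inequality and a union bound. The third follows from Chernoff's inequality and a union bound, since the expected count in each cube of $\Omega$ exceeds $\zeta^{-3}$. Note that $3\zeta\le N^{-c\beta\varepsilon}$. We work on the event (B.4) unless stated otherwise.

Split each occupied cube into pieces $P_i$ of equal $p$-mass, one for each of its samples $X_i$. Then $\int_{P_i}\Theta p=1/N$. By Lemma 3 and (B.4), $G(\Theta q)=e^{O(\zeta)}Gq$ on $\Omega^+$ for $q\in\{p,w\}$. It follows first that $\hat p_i=e^{O(\zeta)}Gp(X_i)$. Then, with $J(x,y)=w(x)G(x-y)w(y)$,
$$\hat J_{ij}=e^{O(\zeta)}\iint_{P_i\times P_j}\Theta(x)\Theta(y)J(x,y),\qquad \hat m_i=e^{O(\zeta)}\int_{P_i}\Theta m,\qquad \hat T1_B\le\zeta^4. \tag{B.5}$$

The Dirichlet forms of $T$ and $\hat T$ are
$$\mathcal E(f)=\tfrac12\iint J(x,y)(f(x)-f(y))^2,\qquad \hat{\mathcal E}(v)=\tfrac12\sum_{i,j}\hat J_{ij}(v_i-v_j)^2.$$
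Let $\mathcal E_\Omega$ be the first integral restricted to $\Omega\times\Omega$.

### B.3 The tail carries negligible energy

A bound on the mass of $B$ is not enough for our purpose, because the energies of interest are themselves exponentially small. The next lemma gives a relative bound, and it is here that we use the connectedness of the core. Let $Q_*$ be a cube containing a global minimum of $U$, and let $f_*$ be the Lebesgue average of $f$ over $Q_*$.

**Lemma 4.** *Let $\chi(x)=\int_BJ(x,y)\,dy$. For every $f\in L^2(\Omega)$,*
$$\int_\Omega(f-f_*)^2\chi\le\zeta^{10n}\,\mathcal E_\Omega(f).$$

*Proof.* Put $W=-\log w$ and $b=\exp(-2s(1-\sigma/2)\Lambda)$. By (B.3), both $w^2$ and $m$ are at least $b$ on the core.

For $y\in B$, apply (B.2) with base point $y$, and then (B.3). This bounds both $\sup_xJ(x,y)$ and $m(y)$ by $Ce^{-(2s-C\tau)U(y)}$. By (B.1), the integral of this bound over $B$ is at most $e^{-2s\Lambda+CD}\le\zeta^{100n}b$. Since also $\chi=m\,T1_B$, Lemma 3 gives
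$$m(B)\le\zeta^{100n}b,\qquad \chi\le\zeta^{100n}\min(b,m)\quad\text{on }\Omega. \tag{B.6}$$

We claim that every cube $Q\subset\Omega$ has a chain of cubes $Q=Q_0,\dots,Q_r=Q_*$ in $\Omega$, with $1\le r\le M$, such that
$$J\ge\zeta\min\big(b,\sup\nolimits_Qm\big)\quad\text{on each }Q_i\times Q_{i+1}. \tag{B.7}$$
For two touching cubes of $\Omega$ we have $J\ge c\,w(z)^2$, where $z$ is any point of either cube. If $Q$ meets the core, we may therefore follow a path in the core to $Q_*$.

Otherwise, pick $x\in Q$ and jump first to $x'=x-\nabla W(x)$. By Lemma 3, $U(x')\le\Lambda-\kappa D$. Taylor's formula gives $w(x')\ge w(x)$, so by (B.2),
$$w(x')^2\ge J(x,x')\ge c\,e^{-C\tau D}m(x).$$
From $x'$, follow the flow of $-\nabla W$. In the shell, this flow increases $w$ and decreases $U$ at a rate of at least $cD$. It therefore stays in $\Omega$ and reaches the core, where we continue as before. Erasing loops gives (B.7) with distinct cubes. For $Q=Q_*$ we use the chain $Q_*,Q_*$.

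Now telescope $f$ along independent uniform points of $Q_0,\dots,Q_r$. The inequalities of Jensen and Cauchy-Schwarz give
$$\int_Q(f-f_*)^2\le\frac r{\zeta^{2n}}\sum_{i<r}\iint_{Q_i\times Q_{i+1}}(f(x)-f(y))^2\le\frac{2M\,\mathcal E_\Omega(f)}{\zeta^{2n+1}\min(b,\sup_Qm)}.$$
Multiply by $\sup_Q\chi$, use (B.6), and sum over $Q$. The resulting constant is at most $2M^2\zeta^{98n-1}\le\zeta^{10n}$. ∎

### B.4 Eigenvalues

Put $e_k=1-\mu_k$ and $\hat e_k=1-\hat\mu_k$. By (2), $\mathcal H$ has discrete spectrum, so $T$ is compact by Theorem 1.

*Lower bound.* Given $v\in\mathbb R^N$, let $f=v_i$ on each piece $P_i\subset\Omega$, and let $f=f_*$ on $B$. By (B.5) and Lemma 4,
$$\mathcal E(f)=\mathcal E_\Omega(f)+\int_\Omega(f-f_*)^2\chi\le(1+C\zeta)\hat{\mathcal E}(v),\qquad \|f\|_m^2\ge(1-C\zeta)\|1_\Omega v\|_{\hat m}^2 .$$
Jensen's inequality and reversibility give, for every $v$,
$$\|1_B\hat Tv\|_{\hat m}^2\le\langle v^2,\hat T1_B\rangle_{\hat m}\le\zeta^4\|v\|_{\hat m}^2.$$
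If $\hat\mu_k\ge\zeta$, it follows that $\|1_Bv\|_{\hat m}\le\zeta\|v\|_{\hat m}$ on the span of the first $k+1$ eigenvectors. The min-max principle then yields
$$e_k\le(1+C\zeta)\,\hat e_k. \tag{B.8}$$
If $\hat\mu_k<\zeta$, then (B.8) holds trivially. So it holds for all $k<N$.

*Upper bound.* Let $k$ be admissible. In case (ii), test functions supported within distance $\beta^{-1/2}$ of a minimum of $V$ show that $\lambda_k\le C\beta$. By Theorem 1, we thus have $\mu_k\ge\sqrt\zeta$ in both cases, and $\mu_k\ge\frac12$ in case (ii). Let $\mathcal S_k$ be the span of the first $k+1$ eigenfunctions of $T$, and put
$$\theta=\sup_{0\ne f\in\mathcal S_k}\frac{\|1_Bf\|_m}{\|f\|_m},\qquad \delta=\zeta+\theta^2.$$

For $f\in\mathcal S_k$, let $\bar f$ equal the average of $f$ on each cube of $\Omega$, and let $\bar f=f_*$ on $B$. Define $(Ff)_i=\bar f(X_i)$. By (B.4), (B.5), Lemma 4 and Jensen's inequality,
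$$\hat{\mathcal E}(Ff)\le(1+C\zeta)\Big(\mathcal E_\Omega(\bar f)+\zeta^{-4n}\int_\Omega(\bar f-f_*)^2\chi\Big)\le(1+C\zeta)\,\mathcal E(f). \tag{B.9}$$

To compare norms, write $f=T\varphi$ with $\|\varphi\|_m\le\zeta^{-1/2}\|f\|_m$. In the notation of Lemma 1 with $q=w$, we have $\nabla f=\operatorname{Cov}(\varphi(Y),Y)$. So (A.1) gives $|\nabla f|^2\le2T(\varphi^2)$, and $\int|\nabla f|^2m\le2\zeta^{-1}\|f\|_m^2$. The Poincaré inequality on cubes now gives $\|1_\Omega(f-\bar f)\|_m\le\zeta\|f\|_m$. Also $f_*^2\le\zeta^{-2n}b^{-1}\|f\|_m^2$, so (B.6) gives $\zeta^{-4n}f_*^2\,m(B)\le\zeta^2\|f\|_m^2$. Hence
$$\|f-\bar f\|_m\le(2\zeta+\theta)\|f\|_m,\qquad \|Ff\|_{\hat m}^2=(1+O(\delta))\|f\|_m^2. \tag{B.10}$$

It remains to bound $\theta$. Suppose first that $\gamma$ exceeds all critical values. Then $|\nabla U|^2\ge cD$ on all of $B$, and (B.3) gives
$$\|1_BK\|\le\sup_B\sqrt\nu\,\cdot\,\sup\sqrt\nu\le Ce^{-cD}\le\zeta^2,$$
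provided that $\kappa$ was chosen small enough. Since $\mu_k\ge\sqrt\zeta$, we get $\theta\le\zeta$.

Otherwise we are in case (ii) and $\beta\asymp\Lambda$. All local minima of $V$ have height at most $V_*$, because a higher one would create a separate component of a sublevel set. Multiply $\sqrt\rho$ by cutoffs around these minima that are fixed in the original variables. This gives $k_0+1$ functions with disjoint supports in the core, whose Rayleigh quotients for $\mathcal H$ are at most $e^{-c\beta}$. Since $\lambda_{k_0+1}\ge c\beta$ by (3), the projection onto their span is within $e^{-c\beta}$ of $\Pi_{k_0}$, and $g_{k_0}\ge\frac12$. Theorem 1(b) now gives
$$\theta\le\|1_B\Pi^\varepsilon_{k_0}\|\le e^{-c\beta}+C\tau\le C\tau .$$

In both cases $\delta$ is small. By (B.8)-(B.10) and the min-max principle, $\hat e_k=(1+O(\delta))e_k$. Since $e_k\le-\log\mu_k$, this implies
$$\hat\lambda_k/\lambda_k^\varepsilon=1+O(\delta/\mu_k)=1+O(\sqrt\zeta+\tau^2).$$
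Together with Theorem 1(a), this proves (7).

### B.5 Eigenvectors

The left side of (8) is at most $2$. We may therefore assume that $\varepsilon(\beta+\lambda_k)\le cg$, with $c$ small.

We first check that $k\delta\le C\tau^2$. This is clear in case (ii). In case (i) we have, in the original variables, $\mathcal H\ge-\Delta+c|x|^2-C\Lambda^2$ and $\lambda_k\le C\Lambda^2$. Comparison with the harmonic oscillator gives $k\le C\Lambda^{2n}$, while $\delta\le2\zeta$.

For $j\in\{k-1,k\}$, let $\Pi_j'$ and $\hat\Pi_j$ be the orthogonal projections of $\ell^2(\hat m)$ onto $F\mathcal S_j$ and onto the first $j+1$ eigenvectors of $\hat T$. They coincide if $j=0$. Let $j\ge1$. By (B.9) and (B.10), the $i$th eigenvalue of the compression of $I-\hat T$ to $F\mathcal S_j$ is at most $(1+C\delta)e_i$. Expanding its trace in the eigenbasis of $\hat T$ and using (B.8), we get
$$(\hat e_{j+1}-\hat e_j)\,\|(I-\hat\Pi_j)\Pi_j'\|_{HS}^2\le\operatorname{tr}\big(\Pi_j'(I-\hat T)\big)-\sum_{i\le j}\hat e_i\le Ck\delta\,e_j .$$
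Theorem 1(a) and the bound $\varepsilon(\beta+\lambda_k)\le cg$ give $e_{j+1}\ge(1+c'g)e_j$. By (B.8) for the index $j+1$, it follows that $\hat e_{j+1}-\hat e_j\ge c'g\,e_j/2$. Therefore
$$\|\Pi_j'-\hat\Pi_j\|\le C\tau/\sqrt g.$$

Let $f$ be the normalized $k$th eigenfunction of $T$. By (B.10) and polarization, $Ff$ is within $C\delta$ of a unit vector in the range of $\Pi_k'-\Pi_{k-1}'$. It is thus within $C\tau/\sqrt g$ of a normalized $k$th eigenvector of $\hat T$. By (B.5), $\hat m_i=e^{O(\zeta)}m(X_i)/(Np(X_i))$. Hence, on the event (B.4),
$$\min_\pm\big|\hat\Psi_k\pm S(\sqrt m\,\bar f)\big|\le C\tau/\sqrt g .$$

The function $\sqrt m\,\bar f$ is not random. By (B.10), and by Theorem 1(b) for the indices $k-1$ and $k$, it lies within $C\varepsilon(\beta+\lambda_k)/g$ of $\pm\Psi_k$ in $L^2(dx)$. Since $\mathbb E|S\Psi|^2=\|\Psi\|^2$, the same bound holds in expectation after applying $S$. Finally, by the Cauchy-Schwarz inequality, the complement of (B.4) contributes at most $3\zeta+\sqrt{3\zeta}\le C\tau$ to the expectation in (8). This completes the proof. ∎

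## References

1. B. Nadler, S. Lafon, R. R. Coifman, I. G. Kevrekidis, Diffusion maps, spectral clustering and reaction coordinates of dynamical systems, *Appl. Comput. Harmon. Anal.* 21 (2006).
2. R. R. Coifman, S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
3. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace-Beltrami operator, *Found. Comput. Math.* 20 (2020).
4. X. Cheng, N. Wu, Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation, *Appl. Comput. Harmon. Anal.* 61 (2022).
5. C. L. Wormell, S. Reich, Spectral convergence of diffusion maps: improved error bounds and an alternative normalization, *SIAM J. Numer. Anal.* 59 (2021).
6. N. García Trillos, C. Li, R. Venkatraman, Minimax rates for the estimation of eigenpairs of weighted Laplace-Beltrami operators on manifolds, preprint (2025).
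7. E. Bae, W. Polonik, First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds, arXiv:2611.13623.
8. V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150.
9. X. Ding, Y. Hu, On the edge eigenvalues of sparse random geometric graphs, arXiv:2509.07372.
10. C. Guillarmou, L. Michel, Spectral analysis of random walk operators on Euclidean space, arXiv:1006.3065.
11. J.-F. Bony, F. Hérau, L. Michel, Tunnel effect for semiclassical random walks, *Anal. PDE* 8 (2015).
12. T. Normand, Spectral analysis of a semiclassical random walk associated to a general confining potential, arXiv:2401.12765.
13. S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, *Comm. Pure Appl. Math.* 20 (1967).
14. B. Klartag, E. Putterman, Spectral monotonicity under Gaussian convolution, *Ann. Fac. Sci. Toulouse Math.* 32 (2023).
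15. Y.-H. Kim, E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, *Math. Ann.* 354 (2012).
16. E. Milman, Spectral estimates, contractions and hypercontractivity, *J. Spectr. Theory* 8 (2018).
17. D. Burago, S. Ivanov, Y. Kurylev, A graph discretization of the Laplace-Beltrami operator, *J. Spectr. Theory* 4 (2014).
18. P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, *Ann. Appl. Probab.* 1 (1991).
19. A. Bovier, V. Gayrard, M. Klein, Metastability in reversible diffusion processes II: precise asymptotics for small eigenvalues, *J. Eur. Math. Soc.* 7 (2005).
20. B. Helffer, M. Klein, F. Nier, Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach, *Mat. Contemp.* 26 (2004).
21. L. Michel, About small eigenvalues of the Witten Laplacian, *Pure Appl. Anal.* 1 (2019), 149-206.
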